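# Exact error exponents for averaged stochastic approximation on a Markov trajectory, with application to temporal difference learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exponential rate at which the error probability of Polyak–Ruppert averaging decays when the data come from a finite Markov chain. For unprojected Temporal Difference (TD) learning with linear function approximation, nondegenerate noise and stepsizes $\eta_0t^{-\alpha}$, we prove
$$\log\mathbb P(\|\bar\theta_T-\theta^\star\|>\varepsilon)=-TJ_\varepsilon+O(\varepsilon\sqrt T+\varepsilon^2T^\alpha)$$
uniformly from $\varepsilon=T^{-1/2}$ up to a fixed radius. Here $J_\varepsilon$ is Bahadur's information bound, which no consistent estimator can exceed. At larger radii this efficiency can fail. Under a spanning condition we obtain the full large deviation principle, whose rate function is convex and is the value of a periodic control problem. On infinite state spaces the exponent can vanish, and the worst-case error probability is $\exp(-\Theta(T^{2/(3-\alpha)}))$.

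## 1 Introduction

Polyak–Ruppert averaging is the standard way to turn a stochastic approximation (SA) algorithm into a statistical estimator. Its appeal is asymptotic efficiency: the averaged iterate obeys the same central limit theorem as the estimator that solves the estimating equation on the whole sample (Ruppert, 1988; Polyak and Juditsky, 1992).

Wu, Wei and Rinaldo (2025) made this quantitative for TD learning on Markov data with stepsizes $\eta_0t^{-\alpha}$. They prove a Berry–Esseen bound, and an error bound at confidence $1-\delta$ of leading order $\sqrt{\mathsf{Tr}(\Lambda^\star)\log(1/\delta)/T}$, where $\Lambda^\star$ is the asymptotic covariance. Their $\eta_0$ depends on $\delta$, so the second bound does not describe the far tail of any one algorithm. This suggests the following question.

> *For a fixed stepsize schedule, at what exponential rate does $\mathbb P(\|\bar\theta_T-\theta^\star\|>\varepsilon)$ decay, and is averaging still efficient at this scale?*

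It is not obvious that the rate is positive. Each iterate remembers only about $T^\alpha$ observations, and the noise in TD learning is multiplicative.

We first answer the question for general SA with bounded iterates. Large deviations of the unaveraged iterates, at speed $1/\eta_T$, have a long history (Dupuis and Kushner, 1989; Hult et al., 2025). We know of no large deviation principle for their average, and of no result on its efficiency in the sense of Bahadur (1960).

We then turn to TD learning. The high-probability bounds of Samsonov et al. (2024) and Lee and Orabona (2026) for unprojected TD also tune the stepsize to the confidence level. Recent work on Markovian SA gives Berry–Esseen and Wasserstein approximations (Cai, Qin and Zhang, 2026; Kong and Srikant, 2026; Zhang and Xie, 2026). These compare the error with a Gaussian law, which does not determine the exponent at a fixed $\varepsilon$.

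**Summary of the contributions.** For SA driven by a finite Markov chain:

- Theorem 3.1 shows that averaging attains Bahadur's bound exactly for all small $\varepsilon$. The estimate is two-sided and non-asymptotic, and it covers the whole range of moderate deviations.
- Theorem 3.2 identifies the global rate function. It is convex and does not depend on the stepsizes.

For TD learning:

- Theorem 4.1 applies these results on finite state spaces, with no projection and no restriction on $\eta_0$.
- Proposition 4.2 shows that at larger radii averaging can lose an arbitrarily large factor in the exponent.
- Theorem 4.3 gives matching upper and lower bounds on general state spaces. In the worst case, Gaussian tails persist exactly up to $\log(1/\delta)\asymp T^{1/(2-\alpha)}$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. The symbols $\tilde C,\tilde c$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, may depend on the model and on $\eta_0,\alpha$, but not on $T$, $\varepsilon$ or the confidence level. The closed convex envelope of a function $J$ is $J^{**}$.

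## 2 Stochastic approximation driven by a Markov chain

Let $(s_t)_{t\ge0}$ be a Markov chain on a finite set $\mathcal S$, with irreducible kernel $P$ and arbitrary initial law. Its edge set is $\mathcal E=\{(s,s'):P(s,s')>0\}$. From a fixed $\theta_0\in\mathbb R^d$, define
$$\theta_t=\theta_{t-1}+\eta_t\,h(\theta_{t-1},s_{t-1},s_t),\qquad \bar\theta_T=\frac1T\sum_{t=1}^T\theta_t. \tag{1}$$
Throughout, $\eta_t=\eta_0t^{-\alpha}$ with $\eta_0>0$ and $\alpha\in(\frac12,1)$.

For a probability vector $\pi$ on $\mathcal E$ with first marginal $\pi(s)$, put
$$h(x,\pi)=\sum_{(s,s')\in\mathcal E}\pi(s,s')h(x,s,s'),\qquad \mathsf{KL}(\pi)=\sum_{(s,s')\in\mathcal E}\pi(s,s')\log\frac{\pi(s,s')}{\pi(s)P(s,s')}.$$
The function $\mathsf{KL}$ is continuous and convex. We call $\pi$ a *flow* if its two marginals agree, and a *positive flow* if it also charges every edge.

Positive flows are the stationary pair laws of the kernels $Q$ with the same support as $P$, and $\mathsf{KL}(\pi)$ is the relative entropy rate of $Q$ with respect to $P$. The flow $\pi^\star$ of $P$ is the only flow with $\mathsf{KL}=0$.

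Let $a(\pi)$ be the largest number such that
$$(x-y)^\top\big(h(x,\pi)-h(y,\pi)\big)\le-a(\pi)\|x-y\|^2\quad\text{for all }x,y.$$

**Assumption 2.1.**

1. Each $h(\cdot,s,s')$ is infinitely differentiable.
2. Every positive flow has $a(\pi)>0$.
3. There is $R<\infty$ such that $\sup_t\|\theta_t\|\le R$ along every path with edges in $\mathcal E$.

For a positive flow, $h(\cdot,\pi)$ then has a unique zero $\theta(\pi)$, which is continuous in $\pi$. The function $a$ is concave, so it too is continuous on positive flows. The target is $\theta^\star=\theta(\pi^\star)$. Set
$$A=-\nabla_xh(\theta^\star,\pi^\star),\qquad \Gamma=\lim_{T\to\infty}\frac1T\mathrm{Var}\Big[\sum_{t=1}^Th(\theta^\star,s_{t-1},s_t)\Big],\qquad \Lambda^\star=A^{-1}\Gamma A^{-\top}.$$

**The information bound.** Define
$$J(x)=\inf\{\mathsf{KL}(\pi):\pi\text{ a positive flow},\ \theta(\pi)=x\},\qquad J_\varepsilon=\inf_{\|x-\theta^\star\|>\varepsilon}J(x).$$
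Suppose an estimator $\hat\theta_T$ is consistent under every kernel with support $\mathcal E$. Then
$$\liminf_{T\to\infty}\frac1T\log\mathbb P(\|\hat\theta_T-\theta^\star\|>\varepsilon)\ge-J_\varepsilon. \tag{2}$$
This is the bound of Bahadur (1960, 1983). It holds because, under the kernel of $\pi$, the estimator converges to $\theta(\pi)$ while the log-likelihood ratio against $P$ is $T\,\mathsf{KL}(\pi)+o(T)$.

## 3 Main results

### 3.1 Efficiency at the exponential scale

Our first theorem says that averaging attains (2) for every sufficiently small $\varepsilon$.

**Theorem 3.1 (Exact error exponent).** *Let Assumption 2.1 hold and let $\Gamma\succ0$. There are $\varepsilon_0,\tilde C>0$ such that, whenever $T^{-1/2}\le\varepsilon\le\varepsilon_0$,*
$$-\tilde C\varepsilon\sqrt T\ \le\ \log\mathbb P(\|\bar\theta_T-\theta^\star\|>\varepsilon)+TJ_\varepsilon\ \le\ \tilde C\big(\varepsilon\sqrt T+\varepsilon^2T^\alpha\big). \tag{3}$$
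*Moreover, $J_\varepsilon=\varepsilon^2/(2\|\Lambda^\star\|)+O(\varepsilon^3)$.*

The proof is in Appendix B.1. The relative error in the exponent is $O\big((\varepsilon\sqrt T)^{-1}+T^{\alpha-1}\big)$, so (3) is sharp as soon as $\varepsilon$ leaves the central limit scale. Classical efficiency concerns only the quadratic term of $J_\varepsilon$. Theorem 3.1 shows that averaging matches the whole function on a fixed interval.

The proof tilts the chain exponentially, as in Freidlin's (1978) theory of averaging. The tilt depends on the current iterate through a linear feedback term. Letting the feedback strength vary with $\varepsilon$ and $T$ makes one argument cover all scales.

### 3.2 The global rate function

Large errors can be produced more cheaply by data whose local statistics change over time. A *control* is a periodic, piecewise constant map $\tau\mapsto\pi(\tau)$ into the positive flows, with finitely many pieces per period. By Assumption 2.1, the equation
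$$\dot x(\tau)=h(x(\tau),\pi(\tau)) \tag{4}$$
is contracting and has a unique periodic solution.

Let $m(\pi)$ be the time average of this solution, and let $c(\pi)$ be the time average of $\mathsf{KL}(\pi(\tau))$. Let $\mathcal K$ be the closure of the set of all pairs $(m(\pi),c(\pi))$, and define
$$I(x)=\min\{c:(x,c)\in\mathcal K\},\qquad \min\emptyset=\infty.$$
This function is lower semicontinuous and involves neither $\eta_0$, $\alpha$ nor $\theta_0$.

**Theorem 3.2 (Large deviations of the average).** *Let Assumption 2.1 hold.*

1. *The function $I$ is convex and $I\le J$. For every open set $G$,*
$$\liminf_{T\to\infty}\tfrac1T\log\mathbb P(\bar\theta_T\in G)\ge-\inf_GI.$$
2. *If $\inf_\pi a(\pi)>0$ over positive flows, then for every closed set $F$,*
$$\limsup_{T\to\infty}\tfrac1T\log\mathbb P(\bar\theta_T\in F)\le-\inf_FI.$$
3. *If $\Gamma\succ0$, then $I=J$ in a neighborhood of $\theta^\star$.*
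4. *If $d=1$, then $I=J^{**}$.*

See Appendix B.2 for the proof. Thus $I<J$ wherever $J$ exceeds its convex envelope. A similar picture is known for time-averaged currents in lattice gases, where stationary strategies can be beaten by mixtures or by periodic ones (Bertini et al., 2005; Bodineau and Derrida, 2005).

## 4 Application to TD learning with linear function approximation

### 4.1 The TD algorithm

Fix rewards $r:\mathcal S\to[0,1]$, a discount factor $\gamma\in[0,1)$ and features $\phi:\mathcal S\to\mathbb R^d$ with $\|\phi(s)\|\le1$. Let $\mu$ be the stationary law, and assume $\lambda_0:=\lambda_{\min}(\mathbb E_\mu[\phi\phi^\top])>0$. TD learning is recursion (1) with $\theta_0=0$ and
$$h(\theta,s,s')=\phi(s)\big(r(s)+\gamma\phi(s')^\top\theta-\phi(s)^\top\theta\big). \tag{5}$$
The target $\theta^\star$ solves the projected Bellman equation, and $\bar\theta_T$ is the estimator studied by Wu, Wei and Rinaldo (2025).

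### 4.2 Error exponents on finite state spaces

**Theorem 4.1 (Error exponent of the TD estimator).** *Let $\mathcal S$ be finite and $P$ irreducible. For every $\eta_0>0$ and $\alpha\in(\frac12,1)$, TD learning satisfies Assumption 2.1. In particular, (3) holds whenever $\Gamma\succ0$.*

*If the features along every directed cycle of $\mathcal E$ span $\mathbb R^d$, then $\bar\theta_T$ satisfies the large deviation principle at speed $T$ with rate function $I$.*

The proof is in Appendix C.1. As one consequence, suppose $\Gamma\succ0$, $\delta\to0$ and $\log(1/\delta)=o(T)$. Then the $(1-\delta)$-quantile of $\|\bar\theta_T-\theta^\star\|$ is
$$(1+o(1))\sqrt{2\|\Lambda^\star\|\log(1/\delta)/T}.$$
Compared with the bound of Wu, Wei and Rinaldo, the stepsize is free of $\delta$, the trace is replaced by the spectral norm, and the constant is exact.

Under the cycle condition, least-squares TD is a continuous function of the empirical edge frequencies. By the contraction principle, it attains (2) at every continuity point of $\varepsilon\mapsto J_\varepsilon$. The next result shows that averaged TD need not.

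**Proposition 4.2 (Loss of efficiency).** *Fix $\gamma\in[0,1)$. The following examples satisfy the cycle condition.*

1. *There is a sequence of two-state problems with $d=1$ along which $J_1\to\log2$, while $\inf_{|x-\theta^\star|>1}I(x)\to0$.*
2. *There is a problem with $d=2$ and a point $x$ such that $I(x)<\infty=J^{**}(x)$.*

The constructions are in Appendix C.2. In the second one, oscillating data carry the average outside the closed convex hull of all possible TD fixed points. Periodic controls are therefore needed in Theorem 3.2.

**Role of the cycle condition.** The global upper bound can fail without it. Take two states, $P\equiv\frac12$, $r\equiv1$ and tabular features. Then $h(\theta^\star,s,s')=0$ on every edge, so $I=\infty$ away from $\theta^\star$. Yet with probability $2^{-T}$ the chain never moves, and one coordinate stays at $0$.

### 4.3 General state spaces

We now allow an arbitrary state space, under the mixing condition used by Wu, Wei and Rinaldo:
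$$\sup_sd_{\mathsf{TV}}(P^t(s,\cdot),\mu)\le K\rho^t\quad\text{for some }K<\infty,\ \rho<1. \tag{6}$$

**Theorem 4.3 (Worst-case tails of the TD estimator).** *Let $\eta_0>0$, $\alpha\in(\frac12,1)$ and $\gamma\in[0,1)$.*

1. *Under (6), for every initial law and all $T,L\ge1$, with probability at least $1-2de^{-L}$,*
$$\|\bar\theta_T-\theta^\star\|\le\tilde C\Big(\sqrt{\frac LT}+\frac{L^{(3-\alpha)/2}}T\Big).$$
2. *There is a stationary chain satisfying (6), with $d=1$, such that for all integers $\tilde C\le L\le T$, with probability at least $e^{-L}$,*
$$\bar\theta_T-\theta^\star\ge\tilde c\,\frac{L^{(3-\alpha)/2}}T-\frac{\tilde C}{\sqrt T}.$$

The proof is in Appendix C.3. The two terms in part 1 balance at $L=T^{1/(2-\alpha)}$. For the chain in part 2 and every fixed $\varepsilon>0$, the two parts give
$$-\log\mathbb P(|\bar\theta_T-\theta^\star|>\varepsilon)\asymp T^{2/(3-\alpha)}=o(T).$$
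Finiteness of the state space in Theorem 4.1 therefore cannot be replaced by fast mixing.

## 5 Discussion and future directions

On a finite Markov trajectory with nondegenerate noise, averaged TD has the best possible error exponent throughout a neighborhood of the target. Outside that neighborhood, time-varying data can mislead it at lower cost.

Three questions remain open. First, the radius $\varepsilon_0$ depends on the geometry of the features, and we have no useful explicit bound on it. Second, without the cycle condition we prove the local result and the global lower bound, but we do not identify the global rate function. Third, it would be interesting to compute the term of order $T^\alpha$ in (3), which could guide the choice of $\eta_0$.

## A Preliminary facts

### A.1 Tilted kernels

Let $e^{H(x,p)}$ be the Perron root of the matrix with entries $P(s,s')e^{p^\top h(x,s,s')}$. Let $(e^{\ell(s;x,p)})_s$ be its right eigenvector, with $\ell=0$ at one fixed state. The root is simple, so $H$ and $\ell$ are smooth. Both vanish at $p=0$. The formula
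$$\log\frac{Q_{x,p}(s,s')}{P(s,s')}=p^\top h(x,s,s')-H(x,p)+\ell(s';x,p)-\ell(s;x,p) \tag{7}$$
defines a kernel with support $\mathcal E$, whose flow we denote by $\pi_{x,p}$. Differentiating the eigenvalue equation gives the standard identities
$$\nabla_pH(x,p)=h(x,\pi_{x,p}),\qquad \nabla_p^2H(\theta^\star,0)=\Gamma.$$

Average (7) under a flow $\pi$. The $\ell$ terms cancel, and nonnegativity of relative entropy gives $\mathsf{KL}(\pi)\ge p^\top h(x,\pi)-H(x,p)$, with equality at $\pi_{x,p}$. Hence
$$\nabla_pH(x,p)=0\quad\Longrightarrow\quad\theta(\pi_{x,p})=x\ \text{ and }\ J(x)=-H(x,p). \tag{8}$$

### A.2 Summation by parts

Put $\beta_t=(t^\alpha-(t-1)^\alpha)/\eta_0$. Then $\beta_t>0$, $\beta_t\to0$ and $\sum_{t\le n}\beta_t=1/\eta_n$.

**Lemma A.1.** *Let $y_t=y_{t-1}+\eta_th_t$ and $q_t=p+\kappa y_t$, where $\kappa>0$. Then*
$$\sum_{t=1}^nq_{t-1}^\top h_t\ge-\frac{\|p\|^2}{\kappa\eta_n}-\kappa\sum_{t=1}^n\big(\beta_t\|y_{t-1}\|^2+\eta_t\|h_t\|^2\big).$$

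*Proof.* With $\psi_t=\|q_t\|^2/(2\kappa)$, we have $q_{t-1}^\top h_t=(\psi_t-\psi_{t-1})/\eta_t-\frac\kappa2\eta_t\|h_t\|^2$. Also,
$$\sum_{t=1}^n\frac{\psi_t-\psi_{t-1}}{\eta_t}=\frac{\psi_n}{\eta_n}-\sum_{t=1}^n\beta_t\psi_{t-1}.$$
The claim follows from $0\le\psi_t\le\|p\|^2/\kappa+\kappa\|y_t\|^2$. ∎

### A.3 Deterministic bounds for the TD recursion

For vectors $\phi_t$ in the unit ball and real numbers $e_t$, consider
$$x_t=x_{t-1}+\eta_tD_t\phi_{t-1},\qquad D_t=e_t+\gamma\phi_t^\top x_{t-1}-\phi_{t-1}^\top x_{t-1}. \tag{9}$$
Write $g=1-\gamma$. Fix $t_0\ge1$ such that $\eta_{t_0}\le g/32$ and $\gamma\eta_{t-1}\le\eta_t$ for all $t>t_0$. Put
$$u_t=\phi_t^\top x_t,\qquad V_t=\|x_t\|^2-\gamma^2\eta_tu_t^2.$$
For $t\ge t_0$, $\sqrt{V_t}$ is a norm of $x_t$, and $\frac12\|x_t\|^2\le V_t\le\|x_t\|^2$.

**Lemma A.2.** *For $t>t_0$,*
$$V_t\le V_{t-1}-\tfrac g{16}\eta_t(u_{t-1}^2+D_t^2)+\tfrac3g\eta_te_t^2.$$
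*In particular, for $t_0\le k\le n$,*
$$\|x_n\|^2\le2\|x_k\|^2+\tfrac6g\sum_{k<t\le n}\eta_te_t^2.$$

**Lemma A.3.** *For each finite subset $F$ of the unit ball there is $R_F<\infty$ with the following property. If all $\phi_t$ lie in $F$, all $|e_t|\le1$, and $x_k=0$ for some $k\ge t_0$, then $\|x_n\|\le R_F$ for every $n\ge k$.*

These two lemmas are tools, and we claim no novelty for them. The first is a potential argument of the kind Schapire and Warmuth (1996) used for a modified TD rule. The second parallels Meshulam's (1996) theorem on projections onto finitely many affine subspaces. Both are proved in Appendix D.

## B Proof of results regarding general stochastic approximation

### B.1 Proof of Theorem 3.1

Translate so that $\theta^\star=0$, enlarging $R$ if necessary. Write $\bar h=h(\cdot,\pi^\star)$.

**Step 1: the shape of $J$.** Since $\Gamma\succ0$, the implicit function theorem gives a smooth map $p(z)$ near $0$ with
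$$\nabla_pH(z,p(z))=0,\qquad p(0)=0,\qquad \nabla p(0)=\Gamma^{-1}A.$$
By (8), $J(z)=-H(z,p(z))$. Therefore
$$v(z):=\nabla J(z)=-\nabla_xH(z,p(z)),\qquad \nabla^2J(0)=A^\top\Gamma^{-1}A=(\Lambda^\star)^{-1}.$$
Choose $\varepsilon_1\le1$ so small that on the ball of radius $\varepsilon_1$ the function $J$ is strongly convex and
$$\|p(z)\|+\|v(z)\|\le\tilde C\|z\|,\qquad v(z)^\top z\ge\tilde c\|z\|^2.$$

Outside this ball, $J$ is bounded away from zero. Indeed, flows with small $\mathsf{KL}$ are close to $\pi^\star$, and $\theta(\cdot)$ is continuous there. Thus $J_\varepsilon=\min_{\|z\|=\varepsilon}J(z)$ for small $\varepsilon$. Taylor's formula gives the stated expansion of $J_\varepsilon$.

**Step 2: a feedback tilt.** Fix $z$ with $0<\|z\|\le\varepsilon_1$, and write $p=p(z)$ and $v=v(z)$. For $\|z\|\le\kappa\le1$, let
$$G(y)=v^\top y+H(z+y,p+\kappa y),\qquad \|y\|\le R+1.$$
Then $G(0)=-J(z)$ and $\nabla G(0)=0$.

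Decompose $H(x,q)=q^\top\bar h(x)+N(x,q)$, where $N$ and $\nabla_qN$ vanish at $q=0$. On compact sets, $\nabla_{xx}N=O(\|q\|^2)$, $\nabla_{xq}N=O(\|q\|)$ and $\nabla_{qq}N=O(1)$. We compare each nonlinear part of $G$ with its first-order Taylor polynomial at $0$:

- Since $\|p+\kappa y\|\le\tilde C\kappa$, the function $N(z+y,p+\kappa y)$ has Hessian $O(\kappa^2)$.
- The function $p^\top\bar h(z+y)$ has Hessian $O(\|z\|)$.
- By Assumption 2.1, $\kappa y^\top\bar h(z+y)\le\kappa y^\top\bar h(z)-a\kappa\|y\|^2$, where $a=a(\pi^\star)$.

Hence $G(y)-G(0)\le(-a\kappa+\tilde C\|z\|+\tilde C\kappa^2)\|y\|^2$. So there are $M\ge1$ and $\kappa_0\in(0,1]$ such that
$$G(y)\le-J(z)-\tfrac{a\kappa}2\|y\|^2\qquad\text{whenever }M\|z\|\le\kappa\le\kappa_0. \tag{10}$$
Decrease $\varepsilon_1$ so that $M\varepsilon_1\le\kappa_0$.

**Step 3: an exponential moment.** Put $y_t=\theta_t-z$, $q_t=p+\kappa y_t$ and $h_t=h(\theta_{t-1},s_{t-1},s_t)$. The likelihood ratio
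$$Z_T=\prod_{t=1}^T\frac{Q_{\theta_{t-1},q_{t-1}}(s_{t-1},s_t)}{P(s_{t-1},s_t)}$$
has mean one. By (7), $\log Z_T$ is the sum of three parts, which we bound from below.

- The $h_t$ are bounded, and $\beta_t\le a/2$ for all but boundedly many $t$. So Lemma A.1 gives
$$\sum_{t=1}^Tq_{t-1}^\top h_t\ge-\frac{\tilde C\|z\|^2T^\alpha}\kappa-\frac{a\kappa}2\sum_{t=1}^T\|y_{t-1}\|^2-\tilde C\kappa T^{1-\alpha}.$$
- By (10), $-H(\theta_{t-1},q_{t-1})\ge v^\top y_{t-1}+J(z)+\frac{a\kappa}2\|y_{t-1}\|^2$.
- Both $\ell$ and $\nabla_x\ell$ are $O(\kappa)$ when $\|q\|\le\tilde C\kappa$. Hence $|\ell(s;\theta_t,q_t)-\ell(s;\theta_{t-1},q_{t-1})|\le\tilde C\kappa\eta_t$, and the $\ell$ terms telescope to $O(\kappa T^{1-\alpha})$.

Replacing $\sum_tv^\top y_{t-1}$ by $\sum_tv^\top y_t$ costs $O(\kappa)$. Altogether,
$$\log Z_T\ge Tv^\top(\bar\theta_T-z)+TJ(z)-\tilde C\big(\kappa T^{1-\alpha}+\|z\|^2T^\alpha/\kappa\big).$$
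Choose $\kappa=\min\{\kappa_0,M\|z\|T^{\alpha-1/2}\}$ and use $\mathbb EZ_T=1$. For all $\|z\|\le\varepsilon_1$, the case $z=0$ being trivial, we obtain
$$\mathbb E\exp\big(Tv(z)^\top(\bar\theta_T-z)\big)\le\exp\big(-TJ(z)+\tilde C\|z\|\sqrt T+\tilde C\|z\|^2T^\alpha\big). \tag{11}$$

**Step 4: the upper bound.** Take a net of the sphere of radius $\varepsilon$ with mesh $c_0T^{-1/2}\le c_0\varepsilon$, where $c_0$ is a small constant. Since $\varepsilon\sqrt T\ge1$, it can be chosen with at most $e^{\tilde C\varepsilon\sqrt T}$ points.

Suppose $\|\bar\theta_T\|>\varepsilon$. Write $\bar\theta_T=(1+\lambda)w$ with $\|w\|=\varepsilon$ and $\lambda>0$, and let $z$ be a nearest net point to $w$. Then $v(z)^\top w\ge(\tilde c-\tilde Cc_0)\varepsilon^2\ge0$, so
$$Tv(z)^\top(\bar\theta_T-z)\ge Tv(z)^\top(w-z)\ge-\tilde C\varepsilon\sqrt T.$$
Markov's inequality with (11), followed by a union bound over the net, proves the upper bound in (3).

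**Step 5: the lower bound.** Steps 1–4 apply to every kernel with support $\mathcal E$ that is close to $P$. Their constants depend on the kernel only through lower bounds on $a$ and $\lambda_{\min}(\Gamma)$, and through bounds on finitely many derivatives of $H$ and $\ell$ over a compact set. They are therefore uniform near $P$.

Let $\mathbb Q_z$ be the law of the chain with kernel $Q_{z,p(z)}$ and the original initial law. By (8), its target is $z$. Apply the upper bound under $\mathbb Q_z$ at radius $M_1/\sqrt T$, for a large constant $M_1$. For all large $T$ and all small $z$, this gives
$$\mathbb Q_z\big(\|\bar\theta_T-z\|\le M_1/\sqrt T\big)\ge\tfrac34.$$

By (7) and (8), the log-likelihood ratio up to time $T$ is
$$\log\frac{d\mathbb Q_z}{d\mathbb P}=TJ(z)+p(z)^\top\sum_{t=1}^Th(z,s_{t-1},s_t)+O(\|z\|).$$
The summands have stationary mean zero under $\mathbb Q_z$. By the Poisson equation, their sum has second moment $O(T)$, uniformly in small $z$. So the log-likelihood ratio is at most $TJ(z)+\tilde C\|z\|\sqrt T$ with $\mathbb Q_z$-probability at least $\frac34$. Intersecting the two events yields
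$$\mathbb P\big(\|\bar\theta_T-z\|\le M_1/\sqrt T\big)\ge\tfrac12\exp\big(-TJ(z)-\tilde C\|z\|\sqrt T\big).$$

Take a minimizer of $J$ on the sphere of radius $\varepsilon$, and move it radially outward by $(M_1+1)/\sqrt T$ to obtain $z$. Then $\|z\|\le(M_1+2)\varepsilon$ and $J(z)\le J_\varepsilon+\tilde C\varepsilon/\sqrt T$. The event above implies $\|\bar\theta_T\|>\varepsilon$.

Finally, choosing $\varepsilon_0$ small ensures both that $z$ is small and that $T\ge\varepsilon_0^{-2}$ is large. ∎

### B.2 Proof of Theorem 3.2

Let $\tau_t=\sum_{k\le t}\eta_k$. Split the steps $1,\dots,T$ into blocks of length $n=\lceil T^{1/4}\rceil$, leaving fewer than $n$ steps at the end. Let $\hat\pi_j$ be the empirical edge distribution of block $j$.

**Step 1: tracking.** Let $\pi(\tau)$ be any piecewise constant path of flows with $a(\pi(\tau))\ge a>0$. Let $x$ be a solution of (4) that is periodic or starts at $0$. In either case, $\|x\|\le\max_{\mathcal E}\|h(0,s,s')\|/a$.

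Let $\pi_t$ be the average of $\pi(\tau)$ over $[\tau_{t-1},\tau_t]$, and let $\bar\pi_j$ be the average of $\pi_t$ over block $j$. We claim that along every path of the chain,
$$\sum_{t=0}^{T-1}\|\theta_t-x(\tau_t)\|^2\le\tilde C\Big(T^\alpha+nT^{1-\alpha}+n\sum_j\|\hat\pi_j-\bar\pi_j\|_1\Big), \tag{12}$$
where $\tilde C$ depends on $\pi(\cdot)$ only through $a$. The first two terms on the right are $o(T)$.

To prove this, put $z_t=\theta_t-x(\tau_t)$. Since $x(\tau_t)-x(\tau_{t-1})=\eta_th(x(\tau_{t-1}),\pi_t)+O(\eta_t^2)$,
$$\frac{\|z_t\|^2-\|z_{t-1}\|^2}{\eta_t}\le-2a\|z_{t-1}\|^2+2z_{t-1}^\top\big[h(\theta_{t-1},s_{t-1},s_t)-h(\theta_{t-1},\pi_t)\big]+\tilde C\eta_t.$$
Sum over $t$. By summation by parts, the left side is at least $-\tilde C/\eta_T$.

In the middle term, freeze $z$ and $\theta$ at the start of each block. This, together with the leftover steps, costs $O(nT^{1-\alpha})$. Block $j$ then contributes at most $\tilde Cn\|\hat\pi_j-\bar\pi_j\|_1$, which proves (12).

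**Step 2: convexity.** Given two controls, form a third whose period consists of $k_1$ periods of the first followed by $k_2$ periods of the second. Its periodic solution is bounded independently of $k_1,k_2$. During each phase, it approaches the periodic solution of the corresponding control exponentially fast.

Let $k_1,k_2\to\infty$ with a suitable limiting ratio. The pair $(m,c)$ then converges to any prescribed convex combination of the two original pairs. Thus $\mathcal K$ and $I$ are convex. Constant controls give $I\le J$.

**Step 3: the lower bound.** Fix a control $\pi$. Let $\mathbb Q$ be the law under which block $j$ uses the kernel of the flow $\pi(\tau_{(j-1)n})$, and the leftover steps use $P$.

The control switches $O(T^{1-\alpha})=o(T/n)$ times before $\tau_T$. Hence $\bar\pi_j=\pi(\tau_{(j-1)n})$ for all but a vanishing fraction of blocks. Only finitely many kernels occur, so the ergodic theorem gives $\mathbb E_{\mathbb Q}\|\hat\pi_j-\pi(\tau_{(j-1)n})\|_1\to0$ uniformly in $j$. Using (12) with the periodic solution $x$, we get, in $\mathbb Q$-probability,
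$$\bar\theta_T-\frac1T\sum_{t=1}^Tx(\tau_t)\to0,\qquad \frac1T\log\frac{d\mathbb Q}{d\mathbb P}-\frac1T\sum_{t=1}^T\mathsf{KL}(\pi(\tau_t))\to0.$$

The increments $\eta_t$ decrease to zero and $t\eta_t\to\infty$. By Fejér's theorem, $(\tau_t)$ is therefore equidistributed modulo any period (Kuipers and Niederreiter, 1974, Chapter 1, Theorem 2.5). The two deterministic averages converge to $m(\pi)$ and $c(\pi)$.

If $m(\pi)\in G$, changing measure gives $\mathbb P(\bar\theta_T\in G)\ge e^{-Tc(\pi)-o(T)}$. Optimizing over controls proves part 1.

**Step 4: the upper bound.** Assume $a:=\inf_\pi a(\pi)>0$. Fix $v\in\mathbb R^d$, and let
$$I^*(v)=\sup_x\{v^\top x-I(x)\}=\sup_\pi\{v^\top m(\pi)-c(\pi)\}.$$

Given the past, block $j$ has empirical distribution $\nu$ with probability at most $e^{-n\mathsf{KL}(\nu)}$. Indeed, every such path has likelihood ratio $e^{-n\mathsf{KL}(\nu)}$ against the kernel $\nu(s,s')/\nu(s)$. There are at most $(n+1)^{|\mathcal E|}$ possible values of $\nu$.

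Close the path of block $j$ with at most $|\mathcal S|$ extra edges, and mix the resulting flow with $\pi^\star$, giving the latter weight $1/n$. This produces a positive flow $\bar\pi_j$ within $O(1/n)$ of $\hat\pi_j$. By uniform continuity of $\mathsf{KL}$,
$$\mathbb E\exp\Big(n\sum_j\mathsf{KL}(\bar\pi_j)\Big)\le e^{o(T)}(n+1)^{|\mathcal E|T/n}=e^{o(T)}. \tag{13}$$

Let $\pi(\tau)$ equal $\bar\pi_j$ on $[\tau_{(j-1)n},\tau_{jn})$, and $\pi^\star$ on the leftover interval. Let $x$ solve (4) from $0$, and put
$$f(\tau)=v^\top x(\tau)-\mathsf{KL}(\pi(\tau))-I^*(v).$$
The integral of $f$ over any interval is at most $\tilde C\|v\|$. To see this, extend the restriction of $\pi$ to that interval periodically. With the periodic solution in place of $x$, the integral is nonpositive by the definition of $I^*$. The two solutions are bounded and approach each other at rate $a$.

Consequently,
$$\sum_{t=1}^T\frac1{\eta_t}\int_{\tau_{t-1}}^{\tau_t}f=\sum_{t=1}^T\beta_t\int_{\tau_{t-1}}^{\tau_T}f\le\frac{\tilde C\|v\|}{\eta_T}=o(T).$$
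Together with (12) and Cauchy–Schwarz, this gives, uniformly over paths,
$$Tv^\top\bar\theta_T\le TI^*(v)+n\sum_j\mathsf{KL}(\bar\pi_j)+o(T).$$
By (13), $\limsup_T\frac1T\log\mathbb Ee^{Tv^\top\bar\theta_T}\le I^*(v)$.

The Chernoff bound now gives the large deviation upper bound on compact sets with rate $I^{**}=I$ (Dembo and Zeitouni, 1998, Theorem 4.5.3). Since $\bar\theta_T$ is bounded, part 2 follows.

**Step 5: identifying $I$.** Let $\Gamma\succ0$ and let $z$ be near $\theta^\star$. Part 1 and (11), applied to a ball of radius $\epsilon$ around $z$, give $-I(z)\le-J(z)+\tilde C\epsilon$. Letting $\epsilon\to0$ proves part 3.

For part 4, part 1 already gives $I\le J^{**}$. Conversely, take a control with periodic solution $x$. Let $U$ be uniform over one period, and put $X=x(U)$. In dimension one, $\varphi(x)\dot x$ integrates to zero over a period for every continuous $\varphi$. Hence $\mathbb E[h(X,\pi(U))\mid X]=0$.

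The positive flow $\tilde\pi=\mathbb E[\pi(U)\mid X]$ therefore satisfies $\theta(\tilde\pi)=X$. Jensen's inequality gives
$$c(\pi)\ge\mathbb E\,\mathsf{KL}(\tilde\pi)\ge\mathbb EJ^{**}(X)\ge J^{**}(m(\pi)).$$
This inequality passes to the closure $\mathcal K$, so $I\ge J^{**}$. ∎

## C Proof of results regarding TD learning

### C.1 Proof of Theorem 4.1

The function (5) is affine in $\theta$. A flow has equal marginals, so Cauchy–Schwarz gives
$$\sum_{s,s'}\pi(s,s')\,y^\top\phi(s)\big(\phi(s)-\gamma\phi(s')\big)^\top y\ge(1-\gamma)\sum_s\pi(s)\big(\phi(s)^\top y\big)^2. \tag{14}$$
Thus $a(\pi)>0$ whenever the features of the states charged by $\pi$ span $\mathbb R^d$. This includes all positive flows.

The iterates satisfy (9) with $\phi_t=\phi(s_t)$ and $e_t=r(s_{t-1})$. They are bounded by a constant up to time $t_0$. Afterwards, linearity and Lemmas A.2–A.3 give $\|\theta_t\|\le\sqrt2\|\theta_{t_0}\|+R_F$ with $F=\phi(\mathcal S)$. This verifies Assumption 2.1.

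Every flow is a mixture of the uniform flows on the finitely many simple cycles. Under the cycle condition, (14) and concavity give $\inf_\pi a(\pi)>0$. Theorems 3.1 and 3.2 complete the proof. ∎

### C.2 Proof of Proposition 4.2

**Part 1.** Let $\mathcal S=\{1,2\}$, $P\equiv\frac12$, $\phi(1)=1$, $\phi(2)=\xi$, $r(1)=0$ and $r(2)=1$, where $0<\xi<g=1-\gamma$. We let $\xi\to0$.

If a positive flow gives mass $q$ to state 2, then (14) yields $0\le\theta(\pi)\le q\xi/(g(1-q))$. In particular, $\theta^\star\le\xi/g<1$. So $|\theta(\pi)-\theta^\star|>1$ forces $\theta(\pi)>1$, and hence $1-q<\xi/g$.

The value $\mathsf{KL}(\pi)$ is $\log2$ minus a conditional entropy, which is at most the binary entropy of $q$. Also, positive flows approaching the loop at state 2 have $\theta(\pi)\to1/(g\xi)$. Therefore $J_1\to\log2$ and $I(1/(g\xi))\le\log2$.

Since $I$ is convex and $I(\theta^\star)=0$,
$$\inf_{x>\theta^\star+1}I(x)\le\frac{\log2}{1/(g\xi)-\theta^\star}\to0.$$

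**Part 2.** Take two directed cycles, labelled $i=0,1$, of lengths $4+i$. They share one state, at which the chain chooses between them with equal probabilities.

On cycle $i$, the first state after the shared one has feature $(1,0)$ and reward $i$. The third has feature $(0,\frac12)$ and reward $i/2$. All other states have feature and reward zero.

Each nonzero feature is followed by a zero feature, so $\gamma$ drops out. The flow giving weight $w$ to cycle 1 has
$$h(x,\pi)=k_w\,\mathrm{diag}(1,\tfrac14)\big((\vartheta_w,\vartheta_w)^\top-x\big),\qquad k_w=\frac{1-w}4+\frac w5,\quad \vartheta_w=\frac w{5k_w}.$$
All fixed points lie on the diagonal, so $J^{**}=\infty$ off the diagonal.

Alternate between two distinct weights $w,w'\in(0,1)$, holding each for time $\sigma$. The periodic solution has mean $(\chi(\sigma),\chi(\sigma/4))$ for a single scalar function $\chi$. Solving the scalar equation gives
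$$\chi(0+)=\frac{k_w\vartheta_w+k_{w'}\vartheta_{w'}}{k_w+k_{w'}},\qquad \chi(\infty)=\frac{\vartheta_w+\vartheta_{w'}}2.$$
These limits differ, because $k_w\ne k_{w'}$ and $\vartheta_w\ne\vartheta_{w'}$. Hence $\chi(\sigma)\ne\chi(\sigma/4)$ for some $\sigma$, and $I$ is finite at a point off the diagonal. ∎

### C.3 Proof of Theorem 4.3

Put $x_t=\theta_t-\theta^\star$ and $h_t=h(\theta_{t-1},s_{t-1},s_t)$. The stationary mean of $h(\theta^\star+x,\cdot,\cdot)$ is $-Ax$. As in (14), $x^\top Ax\ge a\|x\|^2$ with $a=(1-\gamma)\lambda_0$.

The sequence $x_t$ satisfies (9) with bounded $e_t$. Lemma A.2 gives $\|x_t\|\le\tilde Ct^{(1-\alpha)/2}$ for $t\ge1$, which settles part 1 when $L>T$. We now assume $L\le T$.

**Step 1: a supermartingale.** By (6), the series
$$U(x,s)=\sum_{k\ge1}\mathbb E\big[h(\theta^\star+x,s_{k-1},s_k)+Ax\mid s_0=s\big]$$
converges and is affine in $x$, with bounded coefficients. The vectors
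$$f_t=h_t+Ax_{t-1}+U(x_{t-1},s_t)-U(x_{t-1},s_{t-1})$$
are martingale differences, and $\|f_t\|+\|h_t\|\le\tilde C(1+\|x_{t-1}\|)$.

Fix $B\ge1+\|x_0\|$ and a small constant $c_1\le1$. Let $\kappa=c_1/B^2$, take $v$ with $\|v\|\le c_1/B$, and put $p=A^{-\top}v$ and $q_t=p+\kappa x_t$. By Hoeffding's lemma and Ville's inequality, with probability at least $1-e^{-L}$, simultaneously for all $n$,
$$\sum_{t=1}^nq_{t-1}^\top f_t\le L+\tilde C\sum_{t=1}^n\|q_{t-1}\|^2(1+\|x_{t-1}\|^2). \tag{15}$$

**Step 2: expanding (15).** Let $\sigma$ be the first time that $\|x_t\|>B$, and take $n\le\min\{\sigma,T\}$. Each summand on the right of (15) is at most
$$\tilde C\|v\|^2+\tilde C(\|v\|^2+\kappa^2B^2)\|x_{t-1}\|^2.$$

On the left, Lemma A.1 handles $\sum_tq_{t-1}^\top h_t$, and
$$q_{t-1}^\top Ax_{t-1}\ge v^\top x_{t-1}+a\kappa\|x_{t-1}\|^2.$$
For the remaining terms, put $W(x,s)=(p+\kappa x)^\top U(x,s)$. They telescope, leaving two boundary terms of size $O(1)$ and the differences
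$$|W(x_t,s_t)-W(x_{t-1},s_t)|\le\tilde C\eta_t^2+\tilde C(\|v\|^2+\kappa\eta_t)(1+\|x_{t-1}\|^2).$$
This estimate uses $\|\nabla_xW\|\le\tilde C(\|v\|+\kappa+\kappa\|x\|)$ and the AM–GM inequality.

After collecting terms, the coefficient of $\|x_{t-1}\|^2$ on the left is at least $\kappa\big(a-\tilde C(c_1+\beta_t+\eta_t)\big)$. For small $c_1$, this is at least $a\kappa/2$ except at boundedly many initial times, when $x_t$ is bounded. Since $\sum_t\eta_t^2<\infty$,
$$v^\top\sum_{t<n}x_t+\frac{a\kappa}2\sum_{t<n}\|x_t\|^2\le L+\tilde C\Big(1+T\|v\|^2+\kappa T^{1-\alpha}+\frac{\|v\|^2T^\alpha}\kappa\Big). \tag{16}$$
The constants here do not depend on $B$.

**Step 3: choosing the parameters.** For a large constant $M$, take
$$B^2=M\max\Big\{L^{1-\alpha},\frac{T^{1-\alpha}}L\Big\}\le MT^{1-\alpha},\qquad \|v\|=\min\Big\{\sqrt{\frac L{MT}},\frac{c_1}B\Big\}.$$
The right side of (16) is then at most $C_1L$, with $C_1$ independent of $M$. Apply (16) in the $2d$ signed coordinate directions. With probability at least $1-2de^{-L}$,
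$$\|v\|\,\Big\|\sum_{t<n}x_t\Big\|_\infty+\frac{a\kappa}2\sum_{t<n}\|x_t\|^2\le C_1L\qquad\text{for all }n\le\min\{\sigma,T\}. \tag{17}$$

Suppose that $\sigma\le T$ on this event. Let $k<\sigma$ be the last time with $\|x_k\|\le B/2$. For large $M$ we have $k\ge t_0$, and Lemma A.2 gives $B^2\le B^2/2+\tilde C(\sigma-k)^{1-\alpha}$. Thus
$$\sigma-k\ge(\tilde cM)^{1/(1-\alpha)}L.$$
On the other hand, $\kappa\sum_{t<\sigma}\|x_t\|^2\ge c_1(\sigma-k-1)/4$. This contradicts (17) when $M$ is large.

Hence $\sigma>T$. Taking $n=T$ in (17) and using $\|x_T-x_0\|\le2B$, we get
$$T\|\bar\theta_T-\theta^\star\|\le\tilde C(\sqrt{LT}+LB)\le\tilde C\big(\sqrt{LT}+L^{(3-\alpha)/2}\big).$$
This proves part 1.

The proof also applies, with the same constants, to a recursion restarted from $\theta^\star$ at any time $k\ge t_0$ and any state. All sums then begin at $k+1$. The only change is that $\beta_{k+1}$ becomes $1/\eta_{k+1}$, and this coefficient multiplies $\|x_k\|^2=0$.

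**Step 4: the lower bound.** Let $\mathcal S=[0,1]$, $\phi(s)=s$ and $r\equiv1$. Start the chain from the uniform law. At each step it stays in place with probability $\frac12$, and otherwise draws a fresh uniform state. It satisfies (6) and has spectral gap $\frac12$.

Recall that $\tau_t=\sum_{k\le t}\eta_k\asymp t^{1-\alpha}$, and put $\xi=\tau_L^{-1/2}$. For large $L$, the event
$$s_0=\dots=s_L=:s\in[\xi/2,\xi]$$
has probability $2^{-L-1}\xi$. On this event, $gs^2\tau_t\le1$ for $t\le L$, and so
$$\theta_t=\frac1{gs}\Big(1-\prod_{k\le t}(1-gs^2\eta_k)\Big)\ge\frac{1-e^{-gs^2\tau_t}}{gs}\ge\frac{\xi\tau_t}4.$$
For large $L$, it follows that $\theta_L\ge\theta^\star$ and $\sum_{t=1}^Lx_t\ge\tilde cL^{(3-\alpha)/2}$.

Once $\eta_t\le1$, each update is nondecreasing in $\theta$. The later iterates therefore dominate those restarted from $\theta^\star$ at time $L$. By the restarted form of part 1, $\sum_{L<t\le T}x_t\ge-\tilde C\sqrt T$ with conditional probability at least $\frac12$.

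Finally, $2^{-L-2}\xi\ge e^{-L}$ for large $L$. ∎

## D Proof of supporting lemmas

### D.1 Proof of Lemma A.2

Put $c_t=\phi_t^\top\phi_{t-1}$. By (9),
$$w_t:=\gamma u_t-u_{t-1}=(1+\gamma\eta_tc_t)D_t-e_t.$$
We also have
$$\|x_t\|^2-\|x_{t-1}\|^2=2\eta_tD_tu_{t-1}+\eta_t^2D_t^2\|\phi_{t-1}\|^2. \tag{18}$$
In the first term on the right, substitute $D_t=w_t+e_t-\gamma\eta_tc_tD_t$, and use $2w_tu_{t-1}=\gamma^2u_t^2-u_{t-1}^2-w_t^2$. Since $\gamma^2\eta_{t-1}\le\gamma\eta_t$, this gives
$$\frac{V_t-V_{t-1}}{\eta_t}\le-gu_{t-1}^2-w_t^2+2e_tu_{t-1}+2\eta_t(u_{t-1}^2+D_t^2).$$
The first claim follows from the three bounds
$$w_t^2\ge\tfrac18D_t^2-e_t^2,\qquad 2e_tu_{t-1}\le\tfrac g2u_{t-1}^2+\tfrac2ge_t^2,\qquad 2\eta_t\le\tfrac g{16}.$$
Summing over $t$ gives the second. ∎

### D.2 Proof of Lemma A.3

We may assume $0\in F$. We use induction on the number $N$ of nonzero elements of $F$, the case $N=0$ being trivial.

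The *weight* of $f\in F$ in an interval $(k,n]$ is $\sum_{k<t\le n}\eta_t\mathbf 1\{\phi_{t-1}=f\}$. Divide time into consecutive *epochs*, each ending as soon as every nonzero feature has weight at least 1 in it. The last epoch may be incomplete.

**Step 1: forcing within an epoch.** Let $(k,n]$ be an epoch or an initial part of one, and suppose $x_k=0$. Some nonzero $f$ has weight at most 2 in this interval. Since the stepsizes decrease, the steps with $\phi_{t-1}=f$ or $\phi_t=f$ have total stepsize at most 5.

Let $x'$ be the solution obtained by replacing every occurrence of $f$ by $0$. By induction, $\|x'_t\|\le R_{F\setminus\{f\}}$.

The difference $x-x'$ solves the homogeneous version of (9), plus a perturbation. The perturbation vanishes outside the steps just counted, and has norm at most $\eta_t(1+4R_{F\setminus\{f\}})$ on them. By Lemma A.2, the homogeneous solution operators have norm at most $\sqrt2$. Hence $\|x_n\|\le R'$ for a constant $R'$.

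**Step 2: contraction over an epoch.** Let $(k,n]$ be a complete epoch, let $e_t\equiv0$, and let $x_k$ be a unit vector in $\mathrm{span}\,F$. We show that
$$\omega=\sum_{k<t\le n}\eta_t(u_{t-1}^2+D_t^2)$$
is bounded below by a positive constant. Write $o(1)$ for quantities that tend to zero with $\omega$, uniformly over all such data. By (18), $\|x_t\|^2\le1+2\omega$ throughout the epoch.

List the nonzero features as $f_1,\dots,f_N$, in order of the times $n_1<\dots<n_N$ at which their weights reach 1. Let $\Pi_j$ be the orthogonal projection onto $\mathrm{span}(f_1,\dots,f_j)$. We prove by induction on $j$ that $\Pi_jx_k=o(1)$. This is trivial for $j=0$.

Assume it for some $j<N$. Up to time $n_{j+1}$, the features $f_{j+1},\dots,f_N$ have total weight at most $2N$. By Cauchy–Schwarz,
$$\|(\mathrm{Id}-\Pi_j)(x_t-x_k)\|\le\sqrt{2N\omega}\qquad(k\le t\le n_{j+1}).$$
Thus $\|(\mathrm{Id}-\Pi_j)x_t\|\ge1-o(1)$. Together with $\|x_t\|^2\le1+2\omega$, this forces $\Pi_jx_t=o(1)$. Hence $x_t-x_k=o(1)$ on this interval.

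The feature $f_{j+1}$ has weight at least 1 there, so some step has $\phi_{t-1}=f_{j+1}$ and $u_{t-1}^2\le\omega$. Therefore $f_{j+1}^\top x_k=o(1)$. Since $F$ is finite, $\Pi_{j+1}x_k=o(1)$.

At $j=N$ we obtain $1=o(1)$, so $\omega$ cannot be arbitrarily small. By Lemma A.2, $\sqrt{V_n}\le\varrho\sqrt{V_k}$ for a constant $\varrho<1$.

**Step 3: conclusion.** The solution in the lemma stays in $\mathrm{span}\,F$. By linearity and Steps 1–2, $\sqrt{V_n}\le\varrho\sqrt{V_k}+R'$ across each complete epoch. So $\sqrt V\le R'/(1-\varrho)$ at all epoch boundaries. Within an epoch, Lemma A.2 and Step 1 show that $\sqrt V$ increases by at most $R'$. ∎
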